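\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Critical delay in a perceptual decision-making model\\ with a general Hill coefficient: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural mass model of binary perceptual decisions, with delayed self-inhibition and Hill-type synaptic facilitation, is considered for equal constant inputs. Morawski and Czartoszewska found the positive steady states of its two- and three-equation versions. They showed that a state which is linearly stable without delay loses stability at a critical delay through a Hopf bifurcation, while a saddle stays unstable. We give a shorter proof, which treats both versions together and counts the unstable characteristic roots by one application of the argument principle. It needs no restriction on the time scales and no non-resonance assumption, and it corrects the formula for one of the critical delays.
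\end{abstract}

\section{Introduction}

\subsection{Neuroscientific context}

A choice between two readings of a noisy stimulus, such as leftward or rightward motion, can be modeled as a competition between two groups of neurons \cite{wang}. In the model considered here each group inhibits itself and excites the other, through synapses that strengthen when both groups are active. If the self-inhibition comes late, the resting activity may start to oscillate. This has been proposed as a mechanism of impaired and ambiguous decisions \cite{forys,bielczyk}, so it is of interest to know exactly how much delay the network tolerates.

\subsection{Presentation of the model}

The model goes back to Piska{\l}a et al. Its delayed form was studied by Fory\'s et al.\ \cite{forys}, for Hill coefficient $n=2$, and by Bielczyk et al.\ \cite{bielczyk}. We follow Morawski and Czartoszewska \cite{mc}, who allow any real $n\ge1$ in the Hill function $f(x)=x^n/(1+x^n)$. As in the analytical part of their paper, both populations receive the same constant input $I>0$.

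Let $r_1,r_2$ be the firing rates, $w$ the common synaptic weight and $\epsilon>0$ its maximal value. Rates and weight have time scales $\tau_r$ and $\tau_w$. We measure time, including the delay $\tau\geq 0$, in units of $\tau_r$, and put $\sigma=\tau_w/\tau_r$. The equations are
\begin{equation}\label{eq:model}
\begin{aligned}
\dot r_1&=-r_1(t-\tau)+wr_2+I,\\
\dot r_2&=-r_2(t-\tau)+wr_1+I,\\
\sigma\dot w&=-w+\epsilon f(r_1r_2).
\end{aligned}
\end{equation}
For $\sigma>0$ this is the \emph{three-equation model} of \cite{mc}. For $\sigma=0$ the last line determines $w$, and we get the \emph{two-equation model}, or quasi-steady state approximation.

In \cite{mc} the two models are treated separately. Their characteristic determinants are expanded and factorized, and the roots are followed from $\tau=0$ by means of the crossing theorem of Cooke and van den Driessche \cite{cvdd}. This is the usual method \cite{cg}; see \cite{nishiguchi} for a detailed account of the first-order case, which goes back to Hayes \cite{hayes}. The second-order factor of the three-equation model then requires a discriminant, a trigonometric system and a sign condition, for which $\tau_w\le\tau_r$ is assumed.

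Here every factor is written as $H(\lambda)+e^{-\lambda\tau}$, where $H$ maps the upper half-plane into itself. The boundary of a large right half-disc splits into two arcs, and on each arc one summand dominates. The property of $H$ just mentioned makes the winding of that summand evident, so the number of unstable roots can be read off at any given delay. Counting roots by winding is classical \cite{nyquist,stepan,hassard}, and the threshold it produces is the delay margin of control theory. Our contribution is the reduction which lets one short count settle both models.

\section{Model analysis}

At a positive steady state the first two equations of System \eqref{eq:model} give $(1+w)(r_1-r_2)=0$. So the positive steady states are given by
\[
r_1=r_2=r,\qquad w=\epsilon f(r^2),\qquad I=g_n(r):=r-\epsilon rf(r^2).
\]
For such a state put $k=2\epsilon r^2f'(r^2)>0$, so that $g_n'(r)=1-w-k$. If $g_n'(r)>0$, let $y_-=\sqrt{1-w^2}$, let $y_+$ be the unique positive solution of
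\begin{equation}\label{eq:y}
\sigma^2y^4+\big(1+2k\sigma-(1-w^2)\sigma^2\big)y^2=1-(w+k)^2,
\end{equation}
and define
\begin{equation}\label{eq:tau}
\tau_-=\frac{\arccos(-w)}{y_-},\qquad
\tau_+=\frac1{y_+}\arccos\Big(w+\frac{k}{1+\sigma^2y_+^2}\Big).
\end{equation}
The following theorem gathers the results on steady states, stability and bifurcation of \cite[Section 2]{mc}, with $\tau_+$ corrected as explained in Section \ref{sec:example}.

\begin{theorem}\label{thm:main}
Consider System \eqref{eq:model} with $n\ge1$, $\epsilon>0$, $I>0$ and $\sigma\ge0$, and put $\epsilon_n=8n/(2n+1)^2$.
\begin{enumerate}
\item[(i)] The number of positive steady states is as follows.
\begin{itemize}
\item For $\epsilon\le\epsilon_n$ there is exactly one.
\item For $\epsilon_n<\epsilon<1$ the function $g_n$ has two critical points $m_1<m_2$. There are three states if $g_n(m_2)<I<g_n(m_1)$, two if $I$ is an endpoint of this interval, and one otherwise.
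\item For $\epsilon\ge1$ the function $g_n$ has one critical point $m$. There are two states if $I<g_n(m)$, one if $I=g_n(m)$, and none otherwise.
\end{itemize}
\item[(ii)] For $\tau=0$ a positive steady state is locally asymptotically stable if $g_n$ increases in a neighborhood of $r$, and unstable otherwise.
\item[(iii)] If $g_n'(r)<0$, the state is unstable for every $\tau\ge0$. If $g_n'(r)=0$, then $0$ is a characteristic root for every $\tau\ge0$, so no delay makes the state linearly stable.
\item[(iv)] If $g_n'(r)>0$, put $\tau_0=\min\{\tau_+,\tau_-\}$. The state is locally asymptotically stable for $0\le\tau<\tau_0$ and unstable for all $\tau>\tau_0$. A Hopf bifurcation occurs at $\tau_0$, also when $\tau_+=\tau_-$.
\item[(v)] If $g_n'(r)>0$ and $\sigma=0$, then $1<\tau_+<\pi/2<\tau_-$, so $\tau_0=\tau_+$. In this case, for fixed $r$ and $n$, the delay $\tau_+$ decreases and $\tau_-$ increases with $\epsilon$.
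\end{enumerate}
\end{theorem}

\subsection{Steady states and the model with zero delay}

The quantity $u=f(r^2)$ increases from $0$ to $1$ with $r$, and $r^2f'(r^2)=nu(1-u)$. Hence
\[
g_n'(r)=1-\epsilon\,u(2n+1-2nu).
\]
On $[0,1]$ the parabola $u(2n+1-2nu)$ rises from $0$ to $1/\epsilon_n$ and then falls to $1$. Thus $g_n$ is strictly increasing for $\epsilon\le\epsilon_n$, while $g_n'$ has the sign pattern $+,-,+$ for $\epsilon_n<\epsilon<1$ and $+,-$ for $\epsilon\ge1$. Moreover, $g_n(r)=(1-\epsilon)r+\epsilon r/(1+r^{2n})$ vanishes at $0$. As $r\to\infty$ it tends to $+\infty$, $0$ or $-\infty$ for $\epsilon<1$, $\epsilon=1$ or $\epsilon>1$, respectively. This proves (i).

Part (ii) is a special case of (iii) and (iv) unless $g_n'(r)=0$. The following comparison covers that case too. For $\tau=0$ the off-diagonal entries of the Jacobian are nonnegative in the positive orthant. So the flow preserves the componentwise order, and a solution whose initial velocity is $\ge0$ (or $\le0$) is nondecreasing (or nonincreasing) \cite[Chapter 3]{smith}. At the point $E(s)=(s,s,\epsilon f(s^2))$ the velocity is $(I-g_n(s))(1,1,0)$; for $\sigma=0$ drop the last coordinate. A monotone solution that stays near the isolated steady state $E(r)$ must converge to it. If $g_n$ increases near $r$, then for small $\delta>0$ the solutions from $E(r\pm\delta)$ therefore converge monotonically to $E(r)$, and they squeeze all solutions starting between them. Otherwise, for $s$ close to $r$ on one side, the solution from $E(s)$ moves monotonically away from $E(r)$, and so leaves a fixed neighborhood of it. This proves (ii).

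\subsection{Model with non-zero delay}

Perturb a steady state to $(r+p+q,\ r+p-q,\ w+z/r)$. The linearized equations separate into an anti-phase part and an in-phase part:
\[
\dot q=-q(t-\tau)-wq;\qquad\qquad
\dot p=-p(t-\tau)+wp+z,\quad \sigma\dot z=-z+kp.
\]
The characteristic function is therefore $(1+\sigma\lambda)W_-(\lambda)W_+(\lambda)$, where
\[
W_-(\lambda)=\lambda+w+e^{-\lambda\tau},\qquad
W_+(\lambda)=\lambda-w-\frac{k}{1+\sigma\lambda}+e^{-\lambda\tau}.
\]
In the half-plane $\re\lambda\ge0$ its zeros are those of $W_-W_+$, with the same multiplicities. By the principle of linearized stability \cite[Chapter VII]{dvgvlw}, the state is locally asymptotically stable if this half-plane contains no zero, and unstable if some zero has $\re\lambda>0$.

Since $W_+(0)=g_n'(r)$ and $W_+(\lambda)\to+\infty$ as $\lambda\to+\infty$, part (iii) follows from the intermediate value theorem, as in \cite{mc}. For the case $g_n'(r)>0$ one lemma handles both factors and both models.

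\begin{lemma}\label{lem}
Let $a\in\mathbb R$ and $b,\sigma,\tau\ge0$, with $|a+b|<1$, and put
\[
H(\lambda)=\lambda-a-\frac{b}{1+\sigma\lambda},\qquad W(\lambda)=H(\lambda)+e^{-\lambda\tau}.
\]
There is exactly one $y>0$ with $|H(iy)|=1$, and $H(iy)=-e^{-i\theta}$ for some $\theta\in(0,\pi)$. With $\eta=(\tau y-\theta)/\pi$ the following hold.
\begin{enumerate}
\item[(a)] $W$ has zeros on the imaginary axis only when $\eta$ is an even integer. These zeros are then $\pm iy$; they are simple and satisfy $\re(d\lambda/d\tau)>0$.
\item[(b)] $W$ has exactly $2\lceil\eta/2\rceil$ zeros with $\re\lambda>0$, counted with multiplicity.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two identities, the second for real $s$:
\begin{align}
\im H(\lambda)&=\Big(1+\frac{b\sigma}{|1+\sigma\lambda|^2}\Big)\im\lambda,\label{eq:im}\\
(1+\sigma^2s^2)\big(|H(is)|^2-1\big)&=\sigma^2s^4+\big(1+2b\sigma-(1-a^2)\sigma^2\big)s^2+(a+b)^2-1.\label{eq:mod}
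\end{align}
The right-hand side of \eqref{eq:mod} has degree at most two in $s^2$, is negative at $0$, and is positive for large $s$. It therefore has exactly one positive zero $y$, and this zero is simple. So $|H(is)|<1$ for $|s|<y$ and $|H(is)|>1$ for $|s|>y$, and $\frac{d}{ds}|H(is)|>0$ at $s=y$. By \eqref{eq:im} the point $H(iy)$ lies in the upper half-plane, which gives $\theta$.

(a) A zero $is$ requires $|H(is)|=1$, and $W(iy)=e^{-i\tau y}-e^{-i\theta}$. This locates the imaginary zeros. At a zero we have $\partial_\lambda W=H'+\tau H$ and $\partial_\tau W=\lambda H$, so at $\lambda=iy$, as in \cite{cg,cvdd},
\[
\re\Big(-\frac{\partial_\lambda W}{\partial_\tau W}\Big)
=\frac1y\re\frac{iH'(iy)}{H(iy)}
=\frac1y\,\frac{d}{ds}\log|H(is)|\Big|_{s=y}>0 .
\]
Hence the zero is simple, and $d\lambda/d\tau=-\partial_\tau W/\partial_\lambda W$ has positive real part.

(b) Fix $R>1+|a|+b$. Then $H(R)>1$, and $|H(\lambda)|>1$ whenever $\re\lambda\ge0$ and $|\lambda|\ge R$. So the $N$ zeros to be counted lie in the right half-disc of radius $R$. The number $N$ is even, because non-real zeros come in conjugate pairs and both $W(0)=1-a-b$ and $W(R)$ are positive.

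Cut the positively oriented boundary of the half-disc at $\pm iy$ into two arcs.
\begin{itemize}
\item On the segment from $iy$ down to $-iy$ we have $|e^{-\lambda\tau}|=1\ge|H|$. The argument of $e^{-\lambda\tau}$ grows by $2\tau y$.
\item On the remaining arc, from $-iy$ through $R$ to $iy$, we have $|H|\ge1\ge|e^{-\lambda\tau}|$. By \eqref{eq:im} and $H(R)>0$, the values of $H$ there avoid $(-\infty,0]$. So the argument of $H$ grows by $2(\pi-\theta)$.
\end{itemize}
On either arc $W$ is the dominant summand times $1+\zeta$, with $|\zeta|\le1$, and $\re(1+\zeta)>0$ wherever $W\neq0$. If $\eta$ is not an even integer, the change of $\arg W$ along each arc thus differs from that of the dominant summand by less than $\pi$. The argument principle gives
\[
\big|2\pi N-2\tau y-2(\pi-\theta)\big|<2\pi,\qquad\text{that is,}\qquad \eta<N<\eta+2 .
\]
The only even integer in this interval is $2\lceil\eta/2\rceil$.

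If $\eta$ is an even integer, pass to the right of the simple zeros $\pm iy$ along small semicircles. As their radius tends to $0$, each contributes $-\pi$, and the same estimate becomes $|N-\eta|\le1$. Hence $N=\eta$.
\end{proof}

Suppose now that $g_n'(r)>0$, so that $0<w<w+k<1$. The lemma applies to $W_-$ with $(a,b)=(-w,0)$ and to $W_+$ with $(a,b)=(w,k)$. By \eqref{eq:mod} the two frequencies are $y_-$ and $y_+$. Since $\cos\theta=-\re H(iy)=a+b/(1+\sigma^2y^2)$, the corresponding angles satisfy
\begin{equation}\label{eq:angles}
\theta_\pm=\tau_\pm y_\pm,\qquad 0<\theta_+<\frac\pi2<\theta_-<\pi .
\end{equation}
For $0\le\tau<\tau_0$ both values of $\eta$ lie in $(-1,0)$, so there is no root with $\re\lambda\ge0$. For $\tau>\tau_0$ one of them is positive, so there is a root with $\re\lambda>0$. This proves the stability statements in (iv).

For $\sigma=0$ we have $y_\pm=\sin\theta_\pm$, hence $\tau_\pm=\theta_\pm/\sin\theta_\pm$, with $\cos\theta_+=w+k$ and $\cos\theta_-=-w$. The function $\theta/\sin\theta$ increases from $1$ on $(0,\pi)$ and equals $\pi/2$ at $\pi/2$. Since $w$ and $k$ are proportional to $\epsilon$ for fixed $r$ and $n$, part (v) follows from \eqref{eq:angles}.

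\subsection{Hopf bifurcation}

As in \cite{mc}, the periodic solutions come from the Hopf theorem for retarded equations \cite[Chapter 11, Theorem 1.1]{hvl}.

\begin{theorem}\label{thm:hopf}
Let $F$ be of class $C^2$ near $(\mu_0,0)\in\mathbb R\times C([-1,0],\mathbb R^d)$, with $F(\mu,0)=0$. Suppose that at $\mu=\mu_0$ the linearization of $\dot x=F(\mu,x_t)$ at $0$ has a simple characteristic root $i\omega$, $\omega>0$, with $\re(d\lambda/d\mu)\ne0$, and that no integer multiple of $i\omega$ other than $\pm i\omega$ is a root. Then a $C^1$ one-parameter family of nonconstant periodic solutions branches from $0$ at $\mu_0$, with periods tending to $2\pi/\omega$. Up to phase shifts, it contains all small nonconstant periodic solutions with parameter near $\mu_0$ and period near $2\pi/\omega$.
\end{theorem}

By Lemma \ref{lem}(a), the imaginary roots at $\tau=\tau_0$ consist of the pair $\pm iy_+$ if $\tau_+=\tau_0$, and of the pair $\pm iy_-$ if $\tau_-=\tau_0$. If both pairs are present, then $y_+<y_-$ by \eqref{eq:angles}. In every case, take the largest frequency present. It gives a simple root of $W_-W_+$ which crosses the axis with positive speed, and neither $0$ nor any higher multiple of it is a root.

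Measuring time in units of $\tau$ makes the delay equal to $1$ and the right-hand side smooth in $\mu=\tau$ near the steady state. It multiplies the roots by $\tau$, which preserves the properties just listed. So Theorem \ref{thm:hopf} applies, and the proof of Theorem \ref{thm:main} is complete. \qed

\section{Numerical example}\label{sec:example}

The delays \eqref{eq:tau}, multiplied by $\tau_r$, agree with those of \cite{mc}, except for $\tau_+$ in the three-equation model. In the system preceding Equation (23) of \cite{mc}, the right-hand side $-b$ should be $-by_+$, in the notation of that paper. Restoring this factor turns its Equation (25) into our formula for $\tau_+$.

As an illustration take $n=8$, $\epsilon=0.2$ and $I=0.9$. The only positive steady state has $r=1$, $w=0.1$ and $k=0.8$, and $\tau_-\approx1.68$ for every $\sigma$.
\begin{itemize}
\item For $\sigma=0$ we get $\tau_+\approx1.03$, so the in-phase mode loses stability first.
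\item For $\sigma=1$ Equation \eqref{eq:y} reads $y^4+1.61y^2=0.19$, and $\tau_+\approx1.83$. The uncorrected formula would give $2.63$. Now the anti-phase mode loses stability first.
\end{itemize}
Thus either delay can be the smaller one in the three-equation model, as observed in \cite{mc}. By continuity, the case $\tau_+=\tau_-$ occurs for some $\sigma\in(0,1)$.

\section{Discussion}

For equal constant inputs, the loss of stability in both models comes down to Lemma \ref{lem}. Its count is made at a fixed delay, so it requires neither the spectrum at $\tau=0$ nor the continuation of roots in $\tau$. The modulus equation \eqref{eq:mod} is the same as in \cite{mc}, but it never has to be solved. Identity \eqref{eq:im} gives the winding along the outer arc, and it also replaces the trigonometric system and the assumption $\tau_w\le\tau_r$. The ordering \eqref{eq:angles} removes the resonant case left out in \cite{mc}. As a by-product, the lemma gives the exact number of unstable roots at every delay when $g_n'(r)>0$.

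The results are local, and we do not determine the direction of the bifurcation or revisit the simulations of \cite{mc} for unequal inputs. For $\tau>0$ and $g_n'(r)=0$ we assert only the presence of a zero root. The delay analysis of \cite{mc} does not decide the nonlinear stability of these degenerate states either, since the unstable states it treats are saddles.

\section{References}
\begingroup
\renewcommand{\section}[2]{}
\endgroup

\end{document}
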